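# HOW SMALL CAN THE OUTCOME SPACE BE? SHARP HÖLDER EXPONENTS FOR REFORMULATIONS WITH FEW CONCAVE CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome space algorithms maximize an increasing function $\varphi$ of a few concave criteria. We ask which objectives can be brought to this form when auxiliary variables are allowed. With a continuous $\varphi$, two criteria suffice for every continuous objective on a convex body. For a $C^2$ objective with $p$ directions of convexity tangent to its level sets, and under a nondegeneracy condition, we determine how regular $\varphi$ can be with $m\ge2$ criteria. It can be Lipschitz exactly when $m>p$. For $m\le p$, the supremum of its Hölder exponents is $\max\{(m-1)/(p+2),\,(m-2)/p\}$. As an application, we find the least dimension of a Lipschitz reformulation of generalized multiplicative problems with independent affine data.

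## 1. Introduction

We study the range of applicability of the problem

$$\max\ \varphi(f_1(x),\dots,f_m(x))\quad\text{s.t. } x\in X, \tag{GP$_m$}$$

where $X$ is compact and convex, the criteria $f_i$ are concave, and $\varphi$ is continuous and increasing. The last condition means that $\varphi(y)>\varphi(y')$ if $y\ge y'$ and $y\ne y'$.

Thang and Kim [16] solve Problem (GP$_2$) by branching along the efficient curve in the plane. They observe that it contains the problem

$$\max\ g_0(x)+\prod_{i=1}^k g_i(x)\quad\text{s.t. } x\in X \tag{GCMP}$$

with concave $g_i$ and positive factors, because the geometric mean of the factors is a single concave criterion. Can a cleverer substitution, perhaps with new variables, do the same for a sum of two products? More generally, how many criteria does a given objective need?

From now on $X\subset\mathbb R^n$ has nonempty interior and $\Phi:X\to\mathbb R$ is continuous. A *model of $\Phi$ with $m$ criteria* consists of a compact convex set $\hat X\subset\mathbb R^n\times\mathbb R^N$ that projects onto $X$, a map $f:\mathbb R^{n+N}\to\mathbb R^m$ with concave components, and a continuous increasing $\varphi:\mathbb R^m\to\mathbb R$, such that

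$$\Phi(x)=\max\{\varphi(f(x,u))\mid (x,u)\in\hat X\}\qquad\forall x\in X.$$

The number $N$ is arbitrary. A model turns the maximization of $\Phi$ into Problem (GP$_m$), and it remains valid when convex constraints on $x$ are added. If only continuity of $\varphi$ is required, there is no obstruction.

**Theorem 1.** *There is a compact convex set $\hat X\subset X\times\mathbb R^2$, depending only on $X$, such that every continuous $\Phi$ has a model on $\hat X$ with the two linear criteria $f(x,u)=u$.*

The real question is therefore the regularity of $\varphi$, which governs how accurately the outcome set has to be approximated. A model has *exponent* $\alpha\in(0,1]$ if $\varphi$ is $\alpha$-Hölder on bounded sets, and it is *Lipschitz* if $\alpha=1$. Let $\alpha_m(\Phi)$ be the supremum of the exponents of models with $m$ criteria.

Suppose that $\Phi$ is $C^2$ near $X$, and consider the subspaces $V\subset\nabla\Phi(x)^\perp$ with $x\in X$. Let

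- $\kappa(\Phi)$ be the largest $\dim V$ such that $\nabla\Phi(x)\neq0$ and $\nabla^2\Phi(x)$ is positive definite on $V$ (zero if $\Phi$ is constant);
- $\bar\kappa(\Phi)$ be the largest $\dim V$ such that $\nabla^2\Phi(x)$ is positive semidefinite on $V$.

Then $\kappa\le\bar\kappa$, and equality is generic among functions with $\bar\kappa<n$ (Remark 1). For $m\ge2$, put

$$a(m,p)=\begin{cases}1,& m>p,\\[2pt] \max\Big\{\dfrac{m-1}{p+2},\ \dfrac{m-2}{p}\Big\},& m\le p.\end{cases}$$

**Theorem 2.** *Let $\Phi$ be $C^2$ near $X$ and let $m\ge2$. Then*

$$a(m,\bar\kappa(\Phi))\le\alpha_m(\Phi)\le a(m,\kappa(\Phi)).$$

*In particular, if $\kappa(\Phi)=\bar\kappa(\Phi)=p$, then $\alpha_m(\Phi)=a(m,p)$. In that case the supremum is attained when $m=2$ or $m>p$.*

Thus the best exponent in the plane is $1$ for $p\le1$, drops to $1/4$ for $p=2$, and equals $1/(p+2)$ thereafter.

The closest work consists of particular reductions of multiplicative problems (see e.g. [2, 5, 8, 16]) and the theory of low rank nonconvex structures [10]. These supply reformulations, whereas Theorem 2 also limits all possible models. We know of no earlier bound of this kind. The case $m=1$ is the classical concavifiability problem [3]. Lubin, Vielma and Zadik [11] bound the number of integer variables in lifted convex formulations, and their midpoint argument is related to our starting point in Section 4. Theorems 1 and 2 follow the pattern of the superposition theorems of Kolmogorov [9] and Vitushkin [18], which involve no concavity. The use of Peano curves to reduce dimension in global optimization is well established [15].

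Section 2 expresses models through maps into the outcome space. Section 3 constructs models, and Section 4 proves that their exponents cannot be improved. Section 5 treats multiplicative problems, and Section 6 gives examples.

## 2. Reformulation by outcome maps

Throughout, $\xi$ denotes a random point of $X$ with finitely many values. We write $|\cdot|$ for the Euclidean norm, $\operatorname{Var}\xi=\mathbb E|\xi-\mathbb E\xi|^2$ and $e=(1,\dots,1)$. The positive constants $c,C$ may change from line to line.

**Proposition 1.** *A continuous increasing $\varphi$ belongs to a model of $\Phi$ if and only if there is a bounded map $z:X\to\mathbb R^m$ such that*

$$\varphi(z(x))=\Phi(x)\quad\forall x,\qquad \varphi(\mathbb Ez(\xi))\le\Phi(\mathbb E\xi)\quad\forall\xi. \tag{1}$$

*In that case one can take for $\hat X$ the closed convex hull of the graph of $z$, with $f(x,u)=u$.*

*Proof.* Given a model, choose a maximizer $u(x)$ for each $x$ and put $z(x)=f(x,u(x))$. Concavity gives $\mathbb Ez(\xi)\le f(\mathbb E\xi,\mathbb Eu(\xi))$, and (1) follows. Conversely, (1) and continuity give $\varphi(u)\le\Phi(x)$ on the stated hull, with equality at $u=z(x)$. $\square$

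We say that $\Phi$ has *property* (V$_p$) if $\Phi=\chi\circ\Psi$, where $\chi:\mathbb R\to\mathbb R$ is strictly increasing and Lipschitz, $\Psi$ is continuous, and some bounded map $\tau:X\to\mathbb R^p$ satisfies

$$\mathbb E\Psi(\xi)-\Psi(\mathbb E\xi)\le\operatorname{Var}\tau(\xi)\qquad\forall\xi. \tag{2}$$

The map $\tau$ need not be continuous, which allows local constructions to be glued.

We shall use Finsler's lemma: if a symmetric matrix $H$ is negative definite on $\ker A$, then $H-\lambda A^TA$ is negative definite for large $\lambda$.

**Proposition 2.** *If $\Phi$ is $C^2$ near $X$ and $p\ge\max\{1,\bar\kappa(\Phi)\}$, then $\Phi$ has property* (V$_p$).

*Proof.* For each $x\in X$ there is a linear $A:\mathbb R^n\to\mathbb R^p$ such that $\nabla^2\Phi(x)$ is negative definite on $\ker A\cap\nabla\Phi(x)^\perp$. By Finsler's lemma and compactness, $X$ is a finite union of compact convex sets $X_j$ on which

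$$\nabla^2\Phi-\lambda(\nabla\Phi\nabla\Phi^T+A_j^TA_j)$$

is negative definite, with one $\lambda>0$ for all $j$. Put $\Psi=-\exp(-\lambda\Phi)$. After rescaling $A_j$, the function $\Psi(x)-|A_jx|^2$ is concave on $X_j$. Also $\Psi(x)-L|x|^2$ is concave on $X$ for some $L>0$.

Choose $b_j\in\mathbb R^p$ so that the convex sets $A_jX_j+b_j$ are at mutual distance at least $\sqrt L\operatorname{diam}X$. Assign to each $x$ an index $j(x)$ with $x\in X_{j(x)}$, and put $\tau(x)=A_{j(x)}x+b_{j(x)}$. With $j=j(\xi)$ and $\eta=\mathbb E(\xi\mid j)$, we have

$$\mathbb E\Psi(\xi)-\mathbb E\Psi(\eta)\le\mathbb E\operatorname{Var}(\tau(\xi)\mid j),$$

$$\mathbb E\Psi(\eta)-\Psi(\mathbb E\xi)\le L\operatorname{Var}\eta\le\operatorname{Var}\mathbb E(\tau(\xi)\mid j).$$

The last inequality holds because a variance is half the mean squared distance between two independent copies. Adding the two lines gives (2). Finally, extend $s\mapsto-\lambda^{-1}\log(-s)$ from $\Psi(X)$ to a strictly increasing Lipschitz function $\chi$. $\square$

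**Remark 1.** In the $C^2$ topology, $\kappa$ is lower semicontinuous and, by compactness, $\bar\kappa$ is upper semicontinuous. Hence $\kappa=\bar\kappa$ is an open condition. It is also dense in the open set $\{\bar\kappa<n\}$, which contains all functions without stationary points in $X$. Indeed, let $x^0,V$ realize $\bar\kappa(\Phi)<n$, and take $0\ne b\perp V$. For small $\varepsilon>0$, the function $\Phi_\varepsilon=\Phi+\varepsilon(|x-x^0|^2+\langle b,x\rangle)$ satisfies $\kappa(\Phi_\varepsilon)\ge\bar\kappa(\Phi)\ge\bar\kappa(\Phi_\varepsilon)$.

## 3. Basic constructions

### 3.1. Coding and lifting

The first tool is a weighted form of the classical Cantor and Peano constructions.

**Proposition 3.** *Let $\sigma_1,\dots,\sigma_l$ be positive integers with sum $\sigma$, and let $0<\alpha<d/\sigma$. There is a map $s:[0,1]^l\to[1,2]^d$ such that*

$$|y_i-y_i'|\le C|s(y)-s(y')|^{\alpha\sigma_i}\qquad\forall y,y',i.$$

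*If $d=1$, the value $\alpha=1/\sigma$ is also allowed.*

*Proof.* Take an integer $b\ge2$ so large that $r=b^{-1/\alpha}$ satisfies $\lfloor1/(2r)\rfloor^d\ge b^\sigma$. Divide $[0,1]^l$ into $b^\sigma$ boxes, using $b^{\sigma_i}$ equal parts along axis $i$. Assign to these boxes subcubes of $[1,2]^d$ with side $r$ and mutual distance at least $r$, and iterate. For each $y$, fix a nested sequence of boxes containing it, and let $s(y)$ be the common point of the corresponding cubes. If the sequences of $y$ and $y'$ agree for exactly $j$ steps, then $|y_i-y'_i|\le r^{j\alpha\sigma_i}$ and $|s(y)-s(y')|\ge r^{j+1}$. This proves the first assertion.

For the second we use Peano's rule [13]. Distribute the ternary digits of $s-1$ periodically among the coordinates, giving $\sigma_i$ of every $\sigma$ digits to $y_i$. Replace a digit $a$ by $2-a$ if the earlier digits given to the other coordinates have odd sum.

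Two expansions of the same number end in $a222\ldots$ and $(a+1)000\ldots$. The coordinate that receives the first differing digit gets two expansions of one number. Every other coordinate gets identical digits, since the two parities differ. Hence $s\mapsto y$ is well defined. It is onto because the rule can be inverted digit by digit.

On a closed ternary interval of length $3^{-\sigma j}$, the coordinate $y_i$ varies by at most $3^{-\sigma_ij}$. Thus $y_i$ is Hölder in $s$ with exponent $\sigma_i/\sigma$, and any right inverse has the required property. $\square$

The second tool places the outcomes on a paraboloid, a familiar device in d.c. programming [17]. A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Proposition 4.** *Let $s:X\to[1,2]^{m-1}$ and a modulus $\omega$ satisfy*

$$\Phi(x)-\Phi(\mathbb E\xi)\le\omega\big(\|\mathbb Es(\xi)-s(x)\|_\infty+Q\big),\qquad Q=\mathbb E|s(\xi)-s(x)|^2, \tag{3}$$

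*for all $x,\xi$. Then* (1) *holds with $z=(s,-|s|^2)$ and an increasing $\varphi$ such that $|\varphi(y)-\varphi(y')|\le C\omega(|y-y'|)$.*

*Proof.* Put $\theta(r)=\omega(r)$ for $r\ge0$ and $\theta(r)=-(4m^2+8m)\omega(-r)$ for $r<0$. Define

$$\varphi(y)=\sup_{x\in X}\Big[\Phi(x)+\sum_{i=1}^m\theta(y_i-z_i(x))\Big].$$

This is a maximum over the compact closure of $\{(\Phi(x),z(x))\}$, so $\varphi$ is increasing. The continuity estimate follows from the subadditivity of $\omega$, and $\varphi(z(x))\ge\Phi(x)$.

Fix $x,\xi$, and let $y=\mathbb Ez(\xi)-z(x)$ and $\rho=\max_i(-y_i)$. Then

$$\sum_{i<m}2s_i(x)y_i+y_m=-Q.$$

All the coefficients lie in $[1,4]$. Hence $\rho\ge0$, $Q\le4m\rho$ and $|y_i|\le4m\rho$. It follows that

$$\sum_i\theta(y_i)\le-(4m^2+8m)\omega(\rho)+m\,\omega(4m\rho)\le-\omega(8m\rho)\le\Phi(\mathbb E\xi)-\Phi(x).$$

So $\varphi(\mathbb Ez(\xi))\le\Phi(\mathbb E\xi)$. Taking $\xi$ constant completes (1). $\square$

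### 3.2. Construction of the models

*Proof of Theorem 1.* Enclose $X$ in a cube. Proposition 3 gives $s:X\to[1,2]$ with $|x-x'|\le C|s(x)-s(x')|^{1/n}$, whence $|\mathbb E\xi-x|\le CQ^{1/(2n)}$. A continuous function on a compact convex set has a concave modulus of continuity $\omega_\Phi$. So (3) holds with $\omega(r)=\omega_\Phi(Cr^{1/(2n)})$. The map $z$ of Proposition 4 does not depend on $\Phi$, and Proposition 1 applies. $\square$

**Proposition 5.** *Let $\Phi$ have property* (V$_p$), *where $p\ge1$, and let $m\ge2$. Then $\alpha_m(\Phi)\ge a(m,p)$. If $m=2$ or $m>p$, there is a model with exponent $a(m,p)$.*

*Proof.* It suffices to model $\Psi$ and then compose $\varphi$ with $\chi$.

Let $m>p$. After adding constant coordinates and translating, we may assume that $\tau$ takes values in $(0,\infty)^{m-1}$. Put

$$z=(\tau,\Psi-|\tau|^2),\qquad\varphi(y)=y_m+\sum_{i<m}y_i|y_i|. \tag{4}$$

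Then $\varphi(\mathbb Ez(\xi))=\mathbb E\Psi(\xi)-\operatorname{Var}\tau(\xi)$, so (2) gives (1).

Now let $m\le p$. By (2),

$$\Psi(x)-\Psi(\mathbb E\xi)\le\big[\Psi(x)-\mathbb E\Psi(\xi)\big]+\mathbb E|\tau(\xi)-\tau(x)|^2. \tag{5}$$

There are two ways to choose $s$.

*Case 1: $\alpha<(m-1)/(p+2)$, or $m=2$ and $\alpha=1/(p+2)$.* Apply Proposition 3 to a box containing the values of $(\tau,\Psi)$, with weights $1,\dots,1,2$. This gives $s:X\to[1,2]^{m-1}$ with

$$|\Psi(x)-\Psi(x')|+|\tau(x)-\tau(x')|^2\le C|s(x)-s(x')|^{2\alpha}.$$

By Jensen's inequality, the right side of (5) is at most $CQ^\alpha$.

*Case 2: $\alpha<(m-2)/p$.* Let $s_1$ be an affine rescaling of $\Psi$ into $[1,2]$. Let $(s_2,\dots,s_{m-1})$ code $\tau$ by Proposition 3 with unit weights. The right side of (5) is then at most $C|\mathbb Es_1(\xi)-s_1(x)|+CQ^\alpha$.

In both cases $\Psi$ satisfies (3) with $\omega(r)=Cr^\alpha$, and Proposition 4 applies. $\square$

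**Remark 2.** For $m=2$, the objective in (4) is $y_2+y_1^2$ with $y_1>0$. Hence every $C^2$ objective with $\bar\kappa\le1$ is, after an increasing transformation, modelled by Problem (GCMP) with two linear factors.

## 4. Optimality of the exponents

The idea is as follows. If there are too few criteria, almost all outcomes of each level set of $\Phi$ lie on one convex hypersurface. Every level needs many small cells of this hypersurface, while a typical level can meet only a small fraction of the cells.

### 4.1. Cells of a convex function

For $F:\mathbb R^d\to\mathbb R$, put $\Delta_F(t,a)=F(t+a)+F(t-a)-2F(t)$. For convex $F$, define

$$M_\delta(t)=\{a\mid\Delta_F(t,a)\le\delta\},\qquad B_\delta(t)=t+\tfrac12M_\delta(t).$$

We call $B_\delta(t)$ a *$\delta$-cell*. The set $M_\delta(t)$ is convex and symmetric, and $M_\delta(t)\subset M_{\lambda\delta}(t)\subset\lambda M_\delta(t)$ for $\lambda\ge1$. On $t+M_\delta(t)$, the function $F$ exceeds any supporting affine function at $t$ by at most $\delta$.

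We shall twice restrict a convex function to a concave graph. Let $G$ be convex and $L$-Lipschitz on $\mathbb R^{k+1}$, let $h$ be concave and Lipschitz on $\mathbb R^k$, and put $q(s)=(s,h(s))$. For a supergradient $P$ of $h$ at $s$, put $\ell_s(a)=(a,\langle P,a\rangle)$. The points $q(s)\pm\ell_s(a)$ lie above $q(s\pm a)$, at distances whose sum is $\Delta_{-h}(s,a)$. Therefore the function $\tilde G=G\circ q-(L+1)h+|\cdot|^2$ satisfies

$$\Delta_{\tilde G}(s,a)\ge\Delta_G(q(s),\ell_s(a))+|q(s+a)-q(s)-\ell_s(a)|+2|a|^2. \tag{6}$$

In particular, $\tilde G-|\cdot|^2$ is convex. Its Lipschitz constant is bounded in terms of those of $G$ and $h$.

Cells are a functional version of Macbeath regions. Parts (i) and (ii) below correspond to known properties of these regions [1, 7], and we prove them in the form we need.

**Proposition 6.** *Let $F-|\cdot|^2$ be convex and $L$-Lipschitz on $\mathbb R^d$, and let $0<\delta\le1$. The ball $\{|t|\le L\}$ has a cover $\mathcal B$ by $\delta$-cells with the following properties.*

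*(i) $\mathcal B$ has at most $C(d,L)\delta^{-d/2}$ members.*

*(ii) For $\lambda\ge1$, any $\lambda\delta$-cell meets at most $(720\lambda)^d$ members.*

*(iii) There are $K_0,C_0\ge1$, depending only on $d$, such that the following holds for $K\ge K_0$. If $B$ is a $K^2\delta$-cell, $S'\subset S\subset B$ are convex, and*

$$\operatorname{vol}(S\setminus S')<(dK^2)^{-d}\operatorname{vol}B,$$

*then $S\setminus S'$ meets at most $C_0K^{d-1}$ members.*

*Proof.* Write $M(t)=M_\delta(t)$. We first show, for any $\delta>0$, that

$$t'\in B_\delta(t)\ \Longrightarrow\ \tfrac14M(t)\subset M(t')\subset2M(t). \tag{7}$$

Subtract an affine function so that $F\ge F(t)=0$. If $a\in\frac12M(t)$, then $t'\pm a\in t+M(t)$, so $\Delta_F(t',a)\le2\delta$. This gives the first inclusion. If $a\in M(t')$, then $t\pm a/2$ is the midpoint of $t'\pm a$ and $2t-t'$. Hence

$$\Delta_F(t,a/2)\le\tfrac12\Delta_F(t',a)+\Delta_F(t,t'-t)\le\delta,$$

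which gives the second. By (7), $M(t')\subset8M(t)$ whenever $B_\delta(t)$ meets $B_\delta(t')$.

The sets $M(t)$ lie in the unit ball and contain a common neighbourhood of $0$. Choose a maximal, necessarily finite, set of centres $t$ with $|t|\le L$ whose *cores* $t+\frac1{18}M(t)$ are disjoint. Let $\mathcal B$ consist of their cells. For any $|t'|\le L$, the core of $t'$ meets the core of some chosen $t$. Then $t'\in t+\frac{1+8}{18}M(t)$, so $\mathcal B$ is a cover.

(i) Consider the approximate subdifferential

$$\partial_\delta F(t)=\{P\mid F(t+b)\ge F(t)+\langle P,b\rangle-\delta\ \ \forall b\}.$$

To estimate its volume, normalize again so that $F\ge F(t)=0$. Let $a\in\partial M(t)$, with the sign chosen so that $F(t+a)\ge\delta/2$. If $P\in\partial F(t+a)$, then $\vartheta=\delta/(2\langle P,a\rangle)\in(0,1]$, and

$$F(t+b)\ge\vartheta F(t+b)\ge\langle\vartheta P,b\rangle-\delta/2.$$

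So $\partial_\delta F(t)$ contains both $0$ and $\vartheta P$, where $\langle\vartheta P,a\rangle=\delta/2$. Its difference body therefore contains $\delta/2$ times the polar of $M(t)$. By John's ellipsoid theorem,

$$\operatorname{vol}\partial_\delta F(t)\cdot\operatorname{vol}M(t)\ge c(d)\,\delta^d.$$

Together with (7), this shows that the compact set

$$\Gamma=\{(t,P)\mid|t|\le L+1,\ P\in\partial_\delta F(t)\}$$

has volume at least $c(d)\delta^d$ over each chosen core.

On the other hand, any two points of $\Gamma$ satisfy $\langle P-P',t-t'\rangle\ge-2\delta$. Following Minty [12], use the coordinates $(t,t+P)$. The second is bounded in terms of $L$. When it is fixed, $|t-t'|^2\le2\delta$. Thus $\operatorname{vol}\Gamma\le C(d,L)\delta^{d/2}$, and (i) follows.

(ii) Let $M'=M_{\lambda\delta}(t')$. If $B_\delta(t)$ meets $B_{\lambda\delta}(t')$, then $\frac1{8\lambda}M'\subset M(t)\subset8M'$. The core of $t$ therefore lies in $t'+5M'$ and has volume at least $(144\lambda)^{-d}\operatorname{vol}M'$. The chosen cores are disjoint, which proves (ii).

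(iii) Cells and property (ii) are preserved under affine changes of coordinates. By John's theorem, we may assume that $B=\frac12M$, where $M=M_{K^2\delta}(0)$ lies between the balls of radii $1$ and $\sqrt d$ about $0$. After subtracting an affine function and rescaling $F$, we may also assume that $\delta=K^{-2}$ and $0\le F\le1$ on $M$. Then $F$ agrees on $\frac34M$ with a convex $4$-Lipschitz function $G$ on $\mathbb R^d$.

The volume assumption implies that $S\setminus S'$ contains no ball of radius $\delta$. Each of its points is therefore within $\delta$ of $\partial S\cup\partial S'$.

The boundary of a bounded convex set is covered by $2d$ graphs of concave $\sqrt d$-Lipschitz functions, up to permuting and reflecting coordinates. Indeed, for each signed coordinate direction, intersect the supporting halfspaces whose unit normals have component at least $1/\sqrt d$ in that direction.

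Fix one such graph $q(s)=(s,h(s))$ and form $\tilde G$ as in (6). By (i) in dimension $d-1$, at most $C(d)K^{d-1}$ $\delta$-cells of $\tilde G$ cover $\{|s|\le\sqrt d\}$. (For $d=1$ this set is one point.) Let $s$ be the centre of one of them. Let $y\in B$ be within $\delta$ of $q(s+a/2)$, where $\Delta_{\tilde G}(s,a)\le\delta$, and write $y=q(s)+b$. By (6),

$$|b-\tfrac12\ell_s(a)|\le2\delta,\qquad|b|\le C(d)/K,\qquad\Delta_G(q(s),2b)\le\delta+32\delta.$$

For $K\ge K_0(d)$, the points $q(s)$ and $q(s)\pm2b$ lie in $\frac34M$, where $G=F$. Hence $y\in B_{33\delta}(q(s))$.

Thus $S\setminus S'$ is covered by at most $C(d)K^{d-1}$ cells of $F$ with parameter $33\delta$, and (ii) completes the proof. $\square$

### 4.2. Upper bound for the exponent

**Proposition 7.** *Let $\Phi$ be $C^2$ near $X$, and let $2\le m\le p=\kappa(\Phi)$. If $\Phi$ has a model with $m$ criteria and exponent $\alpha$, then*

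$$\alpha p+\min\{1,2\alpha\}\le m-1.$$

*Proof.* **Step 1 (Localization).** Let $x^0,V$ realize $\kappa(\Phi)$. By continuity we may take $x^0\in\operatorname{int}X$. By Finsler's lemma, for large $\lambda$ the function $\Psi=\exp(\lambda\Phi)$ is strongly convex on a small closed ball $D\subset X$ about $x^0$ in the affine space $x^0+V+\mathbb R\nabla\Phi(x^0)$.

Replace $\varphi$ by $\exp(\lambda\varphi)$, which has the same exponent. Proposition 1 gives a bounded map $z:D\to\mathbb R^m$ and $c_1>0$ such that, for $x$ and $\xi$ in $D$,

$$\varphi(z(x))=\Psi(x),\qquad\varphi(\mathbb Ez(\xi))\le\mathbb E\Psi(\xi)-2c_1\operatorname{Var}\xi. \tag{8}$$

Put $L_v=\{x\in D\mid\Psi(x)=v\}$. Since $\nabla\Phi(x^0)\ne0$, there are an interval $I$ of positive length and a $p$-dimensional ball $U\subset V$ such that the orthogonal projection of $L_v$ onto $V$ contains $U$ for every $v\in I$.

**Step 2 (Approximate supporting functions).** Fix $x\in D$, $\delta\in(0,1]$ and a random point $\xi'$ of $D$. Let $\xi$ be the equal mixture of $x$ and $\xi'$, so that $\operatorname{Var}\xi\ge\frac14\mathbb E|\xi'-x|^2$. Put

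$$\Sigma=\{w\in\mathbb R^m_+\mid\langle w,e\rangle\le1\},\qquad\rho=\max_{w\in\Sigma}\langle w,z(x)-\mathbb Ez(\xi')\rangle.$$

Then $\mathbb Ez(\xi)\ge z(x)-\rho e$, so $\varphi(\mathbb Ez(\xi))\ge\Psi(x)-C\rho^\alpha$. By (8), there is a constant $C_1$ such that

$$\mathbb E\big[\Psi(x)-\Psi(\xi')+c_1|x-\xi'|^2\big]\le C_1\rho^\alpha\le C_1\delta^\alpha(1+\rho/\delta).$$

The set $\Sigma$ is compact and convex, and the expressions involved are affine in $w$ and in the law of $\xi'$. By the minimax theorem, a single $w\in\Sigma$ works for all $\xi'$. Put $W_{x,\delta}=C_1\delta^{\alpha-1}w$ and

$$A_{x,\delta}(y)=\Psi(x)-C_1\delta^\alpha+\langle W_{x,\delta},y-z(x)\rangle.$$

We have shown that

$$A_{x,\delta}(z(x'))+c_1|x-x'|^2\le\Psi(x')\qquad\forall x'\in D. \tag{9}$$

The function $G_\delta=\sup_{x\in D}A_{x,\delta}$ is convex and $C_1\delta^{\alpha-1}$-Lipschitz, and

$$\Psi(x)-C_1\delta^\alpha\le G_\delta(z(x))\le\Psi(x). \tag{10}$$

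**Step 3 (Interior outcomes are negligible).** Let $Z=\operatorname{conv}z(D)-\mathbb R^m_+$. Call $x$ *inner* if $z(x)\in\operatorname{int}Z$, and *outer* otherwise.

If $x$ is inner, then $\mathbb Ez(\xi')\ge z(x)+\varepsilon e$ for some $\xi'$ and $\varepsilon>0$. Averaging (9) over $\xi'$ shows that $W_{x,\delta}$ stays bounded as $\delta\to0$. If $x\in L_v$ with $v\in I$, a cluster point $W_x\ge0$ satisfies

$$c_1|x-x'|^2\le\langle W_x,z(x)-z(x')\rangle\qquad\forall x'\in L_v.$$

In particular $W_x\ne0$. Put $w_x=W_x/\langle W_x,e\rangle$, and let $\pi$ be the orthogonal projection onto $e^\perp$. For inner $x,x'\in L_v$ with $\langle W_x,e\rangle,\langle W_{x'},e\rangle\le R$, we obtain

$$\frac{2c_1}R|x-x'|^2\le\langle w_x-w_{x'},\pi z(x)-\pi z(x')\rangle\le\tfrac14\big|(w_x+\pi z(x))-(w_{x'}+\pi z(x'))\big|^2.$$

The points $w_x+\pi z(x)$ lie in one hyperplane of $\mathbb R^m$. So the inner points of $L_v$ form a countable union of Lipschitz images of subsets of $\mathbb R^{m-1}$. Since $m-1<p$, the projections of the outer points of $L_v$ cover almost all of $U$.

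**Step 4 (Every level needs many cells).** Put $d=m-1$, and use orthonormal coordinates in $\mathbb R^m$ with last axis along $e$. Then $\partial Z$ is the graph $q(t)=(t,h(t))$ of a concave Lipschitz function on $\mathbb R^d$. For outer $x$, write $z(x)=q(t(x))$.

Fix $K\ge K_0$ and an integer $J\ge1$, and put $\delta_j=K^{-2j}$. Define

$$F=\frac{G_{\delta_J}\circ q}{C_1\delta_J^{\alpha-1}}-2h+|\cdot|^2.$$

Inequality (6) applies to $F$. The Lipschitz constant of $F-|\cdot|^2$ is bounded independently of $K$ and $J$. For $0\le j\le J$, Proposition 6 gives a cover $\mathcal B_j$, by $\delta_j$-cells of $F$, of a fixed ball containing all $t(x)$. Let $N_j(v)$ be the number of members of $\mathcal B_j$ that meet

$$T_v=\{t(x)\mid x\in L_v\text{ is outer}\}.$$

Let $\delta=\delta_J$ and $\varepsilon=C_1\delta^\alpha$. Suppose that $t(x)=t+a$ and $t(x')=t+a'$ lie in the same cell $B_\delta(t)$. The function

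$$\psi(b)=(G_\delta-A_{x,\delta})(q(t)+\ell_t(b))$$

is convex and nonnegative. By (6), for $b\in M_\delta(t)$ we have $\Delta_\psi(0,b)\le\varepsilon$, and $\psi(b)$ differs from $(G_\delta-A_{x,\delta})(q(t+b))$ by at most $2\varepsilon$. Thus (10) gives $\psi(a)\le3\varepsilon$.

Let $l$ be an affine function supporting $\psi$ at $0$. On $M_\delta(t)$ we have $-\varepsilon\le\psi-\varepsilon\le l\le\psi$. Hence

$$l(0)=2l(a)-l(2a)\le7\varepsilon,\qquad\psi(a')\le2l(0)-l(-a')+\varepsilon\le16\varepsilon.$$

Now (9) and (10) give $c_1|x-x'|^2\le19\varepsilon$. So the outer points belonging to one member of $\mathcal B_J$ form a set of diameter at most $CK^{-J\alpha}$. By Step 3,

$$N_J(v)\ge cK^{J\alpha p}\qquad\forall v\in I, \tag{11}$$

with $c$ independent of $J$ and $v$.

**Step 5 (A typical level meets few cells).** Let $j<J$, and let $B\in\mathcal B_j$ have centre $t$. Define the convex function

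$$H_B(t')=G_{\delta_j}(q(t)+\ell_t(t'-t)).$$

By (6) and (10),

$$T_v\cap B\subset S_B(v):=\{t'\in B\mid|H_B(t')-v|\le2C_1\delta_j^\alpha\}.$$

The set $S_B(v)$ is the difference of two nested convex subsets of $B$, and

$$\int_{\mathbb R}\operatorname{vol}S_B(v)\,dv=4C_1\delta_j^\alpha\operatorname{vol}B.$$

Call $B$ *thick at $v$* if $\operatorname{vol}S_B(v)\ge(dK^2)^{-d}\operatorname{vol}B$. Let $b_j(v)$ be the number of members of $\mathcal B_j$ that are thick at $v$. Markov's inequality and Proposition 6(i) give

$$\int_{\mathbb R}b_j(v)\,dv\le C_K\,\delta_j^{\alpha-d/2}=C_KK^{j(d-2\alpha)}, \tag{12}$$

where $C_K$ denotes constants independent of $j$ and $J$.

Apply Proposition 6(ii) to the thick cells, and Proposition 6(iii) to the other cells that meet $T_v$. We obtain

$$N_{j+1}(v)\le C_0K^{d-1}N_j(v)+(720K^2)^db_j(v).$$

Since $N_0(v)\le C$, iteration and (11) yield

$$cK^{J\alpha p}\le C(C_0K^{d-1})^J+C_K\sum_{j<J}(C_0K^{d-1})^{J-1-j}b_j(v)\qquad\forall v\in I.$$

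Put $\beta=\min\{1,2\alpha\}$. Integrating over $I$ and using (12), we get

$$K^{J\alpha p}\le C_K(J+1)(C_0K^{d-\beta})^J.$$

Taking $J$-th roots and letting $J\to\infty$ gives $K^{\alpha p}\le C_0K^{d-\beta}$. The constant $C_0$ depends only on $d$, so letting $K\to\infty$ proves that $\alpha p\le d-\beta$. $\square$

*Proof of Theorem 2.* The lower bound and the attainment follow from Propositions 2 and 5 with $p=\max\{1,\bar\kappa\}$, since $a(m,0)=a(m,1)=1$.

The upper bound is trivial if $m>\kappa$. If $m\le\kappa$, Proposition 7 gives $\alpha\le(m-1)/(\kappa+2)$ when $\alpha\le1/2$, and $\alpha\le(m-2)/\kappa$ when $\alpha\ge1/2$. $\square$

**Remark 3.** For $d<p$ there are surjections $[0,1]^d\to[0,1]^p$ with the exact Hölder exponent $d/p$ [4, 14]. Using a right inverse in Case 2 of Proposition 5 shows that $a(m,p)$ is also attained for $p/2+2\le m\le p$. We do not decide attainment for $3\le m<p/2+2$.

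## 5. Application to generalized multiplicative problems

Let $p\ge1$. We consider two types of objectives, with all factors positive on $X$.

**Type I.** $\displaystyle\Phi=g_0+\sum_{j=1}^p\prod_{i=1}^{k_j}g_{ji}$, where $k_j\ge2$ and all the functions are concave on $\mathbb R^n$.

**Type II.** $\displaystyle\Phi=-\Big(g_0+\prod_{i=1}^{p+1}g_i\Big)$, where all the functions are convex on $\mathbb R^n$.

Type I with $p=1$ is Problem (GCMP). Type II is the minimization problem which Jaumard, Meyer and Tuy [8] reduce to dimension $p+1$. No smoothness is assumed.

**Theorem 3.** *Let $\Phi$ be of Type I or II, and let $m\ge2$. Then $\alpha_m(\Phi)\ge a(m,p)$, and a model with exponent $a(m,p)$ exists if $m=2$ or $m>p$.*

*If moreover $g_0$ and all the factors are affine with linearly independent linear parts, then $\alpha_m(\Phi)=a(m,p)$. In that case a Lipschitz model with $m$ criteria exists if and only if $m\ge p+1$.*

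*Proof.* We write $\Phi=\Phi_0\circ g$ so that $g$ has concave components on $X$ and, on a box containing $g(X)$, the function $\Phi_0$ is nondecreasing and $\Phi_0(y)-|Ay|^2$ is concave. Here $A$ is a linear map into $\mathbb R^p$.

For Type I, let $g$ consist of $g_0$ and the $p$ geometric means, as in [16]. Take $\Phi_0=y_0+\sum_jy_j^{k_j}$, and let $Ay$ be a large multiple of $(y_1,\dots,y_p)$.

For Type II, take $g=-(g_0,\dots,g_{p+1})$ and $\Phi_0=y_0-\prod_{i\ge1}(-y_i)$. In the variables $y_1,\dots,y_{p+1}<0$, the second derivative of $\Phi_0$ along $e$ is negative. By Finsler's lemma and compactness, we can take for $A$ a large multiple of the projection of these variables onto $e^\perp$.

In both cases,

$$\Phi(\mathbb E\xi)\ge\Phi_0(\mathbb Eg(\xi))\ge\mathbb E\Phi(\xi)-\operatorname{Var}Ag(\xi).$$

So (V$_p$) holds, and Proposition 5 gives the first assertion.

Under the independence assumption, $g_0$ and the factors are part of an affine coordinate system. For Type I, take the directions $dg_{ji}=\eta_jg_{ji}$, with $dg_0$ chosen so that $d\Phi=0$. The Hessian on this $p$-dimensional space is

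$$\sum_jk_j(k_j-1)\eta_j^2\prod_ig_{ji}.$$

For Type II, take $dg_0=0$ and $dg_i=\eta_ig_i$ with $\sum_i\eta_i=0$. On this $p$-dimensional space $d\Phi=0$, and the Hessian is $|\eta|^2\prod_{i\ge1}g_i$.

Both forms are positive definite, so $\kappa(\Phi)\ge p$. Since $a(m,\cdot)$ is nonincreasing, Theorem 2 gives $\alpha_m(\Phi)\le a(m,p)$. This is less than $1$ when $m\le p$. $\square$

**Remark 4.** Approximating a convex body in $\mathbb R^m$ within $\delta$ takes $O(\delta^{-(m-1)/2})$ halfspaces [6]. For a model with exponent $\alpha$, accuracy $\varepsilon$ in the objective thus leads to the estimate $O(\varepsilon^{-(m-1)/(2\alpha)})$. For the Lipschitz model with $p+1$ criteria, this is $O(\varepsilon^{-p/2})$. When $\alpha_m(\Phi)=a(m,p)$, every model with $2\le m\le p$ gives a strictly worse power, and the best planar model gives $O(\varepsilon^{-p/2-1})$. This compares the standard estimates only. It is not a lower bound on running time.

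## 6. Illustrative examples

**Example 1.** Let $\Phi=x_1+x_2x_3+x_4x_5$ on $[1,2]^5$. By Theorem 3, $\Phi$ has a Lipschitz model with three criteria. It also has a model of the form (GP$_2$) with exponent $1/4$. No planar model has a larger exponent, whatever the number of auxiliary variables. For a linear term plus eight products of independent affine factors, the exponents are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $\alpha_m$ | 1/10 | 1/5 | 3/10 | 2/5 | 1/2 | 5/8 | 3/4 | 1 |

**Example 2.** The independence assumption in Theorem 3 cannot be dropped. The objective in [16, Example 2] is an affine function plus two products of affine functions of two variables. It expands to

$$4(x_1+2.5)^2-4(x_2-2)^2-8.5.$$

Hence $\bar\kappa\le1$, and a Lipschitz model with two criteria exists.

## 7. Conclusion

With a merely continuous $\varphi$, Problem (GP$_2$) models every continuous objective on a convex body. For $C^2$ objectives with $\kappa=\bar\kappa$, the best Hölder exponent in every dimension $m\ge2$ is determined by this one curvature index. In particular, the planar reduction of [16] admits no Lipschitz extension to general sums of two products with a linear term, nor to the corresponding minimization problem with three factors. Our results concern the existence of models, and we make no claim that the lifted feasible sets have short descriptions.
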